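# Minimax Exponents for Average Ratings with Data Missing Heterogeneously under Spectral Decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ranking items and evaluating a recommender both require averages over ratings that are mostly unobserved. We study these averages when the singular values of the mean rating matrix and of the unknown observation probability matrix decay polynomially. We assume that the numbers of users and items are comparable, that the observation probabilities have a common order, and that the expected number $d$ of ratings per user is at least polylogarithmic. Let $\alpha\ge\beta>1/2$ be the two decay exponents, in either order. Up to a power of $\log d$, the minimax error is the parametric error plus $d^{-\gamma}$, where $\gamma=1-1/(2\alpha)$ for $\alpha\ge1$ and $\gamma=(\alpha+\beta-1)/(2\beta)$ for $\alpha<1$. When the exponents differ, $d^{-\gamma}$ is polynomially smaller than the product bound for doubly robust estimators. On average over items, mean ratings can be estimated at the parametric rate if and only if $\alpha\ge1$, where exponent one means bounded trace norm. The estimator uses convex programs and known exponents. In one sparse regime with arbitrary ratings, we also determine the logarithmic factor exactly.

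**Key words and phrases:** Bipartite Graph, Double Robustness, Minimax Rate, Missing Values.

## 1. Introduction

The ratings of $n$ users on $m$ items form a matrix $S$, and only the entries with $R_{ij}=1$ are recorded. Under heterogeneous missingness, $R_{ij}\sim\mathrm{Ber}(O_{ij})$, and the unknown $O_{ij}$ may vary with $P_{ij}=\mathbb E S_{ij}$. Averages of recorded entries are then biased. This affects the mean rating of an item, the group means used for cold start prediction, and the complete loss $\sum_{i,j}\mathcal L(S_{ij},\hat S_{ij})$ of a recommender.

The usual corrections are inverse propensity scoring (Schnabel et al., 2016) and its doubly robust version (Wang et al., 2019). For latent factor models, Abadie et al. (2024) bound the doubly robust remainder by the product of two matrix estimation errors. Chernozhukov et al. (2023) study linear functionals of low-rank matrices when the design is independent of the signal. Chen et al. (2026) recover the ratings from a joint low-rank model for ratings and missingness.

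The Zero-imputation method of Lu and Chen does not need low rank. If the means of the zero-imputed matrices have singular values of order $k^{-\alpha}$, with $\alpha>1$, its root mean squared error is of order
$$\varepsilon(\alpha)=d^{-1/2+1/(4\alpha)},$$
where $d$ is the order of the number of ratings per user. This leaves open how much of the bias in an average can be removed.

In this paper we let $P$ and $O$ have their own decay exponents. Write $\alpha$ for the larger and $\beta$ for the smaller, and put
$$\gamma=\begin{cases}1-\dfrac1{2\alpha},&\alpha\ge1,\\[2mm]\dfrac{\alpha+\beta-1}{2\beta},&\alpha<1.\end{cases}\tag{1.1}$$
We assume that $n\asymp m$, that the $O_{ij}$ have a common order, and that $d$ is at least polylogarithmic in $n$. There are three findings.

First, for $\beta>1/2$, the minimax error is the parametric error plus $d^{-\gamma}$, up to a factor $(\log d)^{2\gamma}$. The bounds match up to constants for dense data and for sufficiently many item groups. The exponent $\gamma$ exceeds that of the product $\varepsilon(\alpha)\varepsilon(\beta)$ whenever $\alpha\ne\beta$.

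Second, on average over items, mean ratings can be estimated at the parametric rate if and only if $\alpha\ge1$. The product bound would require $1/\alpha+1/\beta\le2$. The boundary $\alpha=1$ corresponds to a square-integrable bipartite graph root distribution (BGRD), the representation that Lu and Chen adapted from Lei (2021). If either matrix has such a representation with bounded second moments, the other needs no spectral assumption.

Third, the logarithm is not an artifact. For arbitrary ratings, a propensity exponent in $(1/2,1)$ and $d\le m^{1/3}$, the minimax rate for the overall mean is exactly $(d\log^2d)^{-\gamma}$.

Several ingredients are borrowed. Residual balancing is due to Athey et al. (2018), and balancing in operator norm appears in Wang et al. (2021) and Armstrong et al. (2022). For approximately sparse regression, Bradic et al. (2019) found a root-$n$ condition that likewise involves only the larger of two exponents. Higher-order corrections and mixture lower bounds with observed covariates were developed by Robins et al. (2008, 2009). The product bound is optimal when only the accuracy of the nuisance estimates is assumed (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Moment matching and polynomial approximation follow Lepski et al. (1999) and Cai and Low (2011), and Kong and Valiant (2017) estimate spectral moments by cycle counts.

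Our main new construction is a pair of Riesz products that hides a growing number of confounders in a sparse rating graph. The confounders can be reversed one at a time, with almost no change in the law of the data.

Section 2 gives the estimator, Section 3 the lower bounds, and Section 4 the logarithmic refinement. Proofs are in the Appendix.

## 2. Spectral balancing approach in estimating average ratings

All variables $S_{ij}\in[0,1]$ and $R_{ij}$ are independent. Write $O=\delta W$, with a known sparsity parameter $\delta\in(0,1]$. For a fixed $\kappa\ge4$, assume
$$m\le n\le\kappa m,\qquad 1/\kappa\le W_{ij}\le1.$$
Put $d=m\delta$, $N=nm\delta$ and $\tau=d^{-1/2}$.

Let $\langle X,Y\rangle=(nm)^{-1}\sum X_{ij}Y_{ij}$ and $\|X\|_2^2=\langle X,X\rangle$. Let $\sigma_k(X)$ be the $k$-th singular value of $X/\sqrt{nm}$, and put $\|X\|=\sigma_1(X)$ and $\|X\|_*=\sum_k\sigma_k(X)$. The operations $X\circ Y$, $X/Y$ and $X^2$ are entrywise.

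**Definition 1.** A matrix $M$ has *exponent* $a\ge1/2$ if $\sigma_k(M)\le\kappa k^{-a}$ for all $k$. For $a=1$ we require the slightly stronger condition $\|M\|_*\le\kappa$. The class $\Theta(\alpha_P,\alpha_W)$ consists of the models in which $P$ has exponent $\alpha_P$ and $W$ has exponent $\alpha_W$.

Every matrix with entries in $[0,1]$ has exponent $1/2$, so this value imposes no restriction. We set $\alpha=\max(\alpha_P,\alpha_W)$ and $\beta=\min(\alpha_P,\alpha_W)$, and always assume $\alpha>1/2$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\kappa,\alpha_P,\alpha_W$. All statements are for sufficiently large $n$.

Divide the items into $J$ known groups of equal size. Let $\mathrm{av}_g(M)$ be the average entry of $M$ in the columns of group $g$. For a known matrix $G$ with $|G_{ij}|\le1$, the targets are
$$\theta_g=\mathrm{av}_g(G\circ P),\qquad 1\le g\le J.$$
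Taking $G\equiv1$ and $J=m$ gives the item means. For binary ratings and a fixed recommender, the normalized expected complete loss is a known constant plus $\theta_1$, with $J=1$ and $G_{ij}=\mathcal L(1,\hat S_{ij})-\mathcal L(0,\hat S_{ij})$. Ordered ratings reduce to this case one cut-off at a time.

Let $\Phi(x)=\int_0^x\min\{1,\max(y,0)\}\,dy$, applied entrywise to matrices. Let $\lambda=C_0\tau$ for a sufficiently large constant $C_0$. Missing ratings are imputed by zero.

**Algorithm 1** Spectral balancing for average ratings

1. Assign each position independently and uniformly to one of three folds. Let $F_l$ equal $3$ on fold $l$ and $0$ elsewhere, and let $R_l=F_l\circ R/\delta$.

2. Let $\hat W$ minimize $\max_k k^{\min(\alpha_W,1)-1}\sum_{l\le k}\sigma_l(M)$ subject to $1/\kappa\le M_{ij}\le1$ and $\|M-R_1\|\le\lambda$.

3. Let $\tilde P$ minimize $\langle R_1,\Phi(M)-S\circ M\rangle+\lambda\|M\|_*$. Restrict the entries to $[0,1]$ if $\alpha_P>1$, and leave them free otherwise. Let $\hat P$ be $\tilde P$ clipped to $[0,1]$.

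4. (a) If $\alpha_P\ge\alpha_W$, let $w$ minimize $\langle R_3,(w-G/\hat W)^2\rangle$ subject to $|w_{ij}|\le\kappa$ and $\|R_3\circ w-G\|\le\lambda$. Set
$$Z=G\circ\tilde P+R_3\circ w\circ(S-\tilde P).$$
(b) If $\alpha_P<\alpha_W$, put $Y=G\circ(S-\hat P)/\hat W^2$. Let $h$ minimize $\|F_3\circ h\|_2$ subject to $|h_{ij}|\le\kappa^2$ and $\|F_3\circ h-R_2\circ Y\|\le\lambda$. Set
$$Z=F_3\circ G\circ\hat P+R_3\circ Y\circ\hat W-h\circ(R_3-F_3\circ\hat W).$$

5. Average $Z$ over the three cyclic rotations of the folds to obtain $\bar Z$. Output $\hat\theta_g=\mathrm{av}_g(\bar Z)$.

**Remark 1.** All these programs are convex. If one is infeasible, use any fixed matrix satisfying its entrywise constraints.

**Remark 2.** The bias of a doubly robust estimator is an inner product of two error matrices. Step 4 makes one of them small in operator norm, so that it can be paired with the trace norm of the other. In step 4(b), the correction is fitted on the positions of fold 3 without using the data there.

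Let $\zeta_g=\mathrm{av}_g\{R\circ G\circ(S-P)/O\}$. This is the error of the doubly robust estimator that is given the true $P$ and $O$.

**Theorem 1.** *If $d\ge\log n$, then uniformly over $\Theta(\alpha_P,\alpha_W)$,*
$$\frac1J\sum_g\mathbb E|\hat\theta_g-\theta_g-\zeta_g|\lesssim d^{-\gamma}+\varepsilon(\beta)\sqrt{J/N}.\tag{2.1}$$
*In particular, $J^{-1}\sum_g\mathbb E|\hat\theta_g-\theta_g|\lesssim\sqrt{J/N}+d^{-\gamma}$.*

**Remark 3.** The exponent $\gamma$ exceeds that of $\varepsilon(\alpha)\varepsilon(\beta)$ by $(\alpha-\beta)\min(1,2\alpha-1)/(4\alpha\beta)$. For $\alpha\ge1$ it does not depend on $\beta$.

## 3. Lower Bounds and the Bipartite Graph Root Distribution

For $G\equiv1$, define the minimax risk over all estimators,
$$\mathcal R_J=\inf_{\hat\theta}\ \sup_{\Theta(\alpha_P,\alpha_W)}\ \frac1J\sum_g\mathbb E|\hat\theta_g-\theta_g|.$$

**Theorem 2.** *Assume that $\alpha_W>1/2$ or $\alpha_P\ge1$. There is a constant $C_1$ such that, for $d\ge(\log n)^{C_1}$,*
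$$\mathcal R_J\gtrsim\sqrt{J/N}+\{\min(m,d\log^2d)\}^{-\gamma}.$$
*If also $J\ge d^{1/\beta}$, then $\mathcal R_J\gtrsim\sqrt{J/N}+d^{-\gamma}$. Both bounds hold for binary ratings.*

Under these conditions, Algorithm 1 is minimax up to constants when $\delta\asymp1$ or $J\ge d^{1/\beta}$. Otherwise it is within a factor of order $(\log d)^{2\gamma}$. Adding users and items therefore cannot remove the bias unless the number of ratings per user grows.

The trace norm $\|M\|_*$ is the minimum of $(n^{-1}\sum_i|u_i|^2+m^{-1}\sum_j|v_j|^2)/2$ over representations $M_{ij}=u_i^Tv_j$. Exponent one is thus the finite-sample form of a square-integrable BGRD. It is also the boundary for parametric estimation.

**Corollary 1.** *Let $J=m$, $G\equiv1$, $d\ge(\log n)^{C_1}$ and $n\to\infty$.*

*(a) $\mathcal R_m=O(d^{-1/2})$ if and only if $\alpha\ge1$.*

*(b) Suppose that $\alpha>1$, $\beta>1/2$, and the variances of the $S_{ij}$ are bounded away from zero. For an item $j$ chosen uniformly and independently of the data, $(\hat\theta_j-\theta_j)/v_j^{1/2}$ converges in law to $\mathcal N(0,1)$, where $v_j=n^{-2}\sum_i\mathrm{Var}(S_{ij})/O_{ij}$.*

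Lu and Chen place their assumption on the two zero-imputed matrices. In their model, the nonparametric term for averages is the square of their root mean squared error bound, up to logarithms.

**Corollary 2.** *Replace $\Theta$ by the class in which $W\circ P$ and $W\circ(1-P)$ both have exponent $\alpha>1$. For $d\ge(\log n)^{C_1}$,*
$$\sqrt{J/N}+(d\log^2d)^{-1+1/(2\alpha)}\lesssim\mathcal R_J\lesssim\sqrt{J/N}+d^{-1+1/(2\alpha)}.$$

## 4. Cycle Counts and the Logarithmic Factor

Components of size about $\tau$ are too weak to be recovered accurately, but together they affect the cycles of the rating graph. We use this to reduce the bias for $J=1$.

Let $L$ be odd and write
$$\psi(x)=\frac{\sin(L\arcsin x)}L=\sum_{0\le p<L/2}c_px^{2p+1}.$$
This is a rescaled Chebyshev polynomial. We have $c_0=1$, $\sum|c_p|\le3^L$, and $|\psi(x)|\le\min(|x|,1/L)$ on $[-1,1]$.

**Algorithm 2** Cycle correction for the overall average

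1. Run steps 1–3 and 4(b) of Algorithm 1. Put $X^o=R_3\circ Y-F_3\circ h$, $D^o=R_3-\hat W$ and $\Lambda=4\lambda$.

2. For $0\le p,q<L/2$ with $(p,q)\ne(0,0)$, let $\ell=p+q+1$. Consider closed walks $i_1j_1i_2\cdots j_\ell i_1$ with distinct users and distinct items. Multiply the entries of $X^o$ on the first $2p+1$ edges and those of $D^o$ on the rest. Let $U_{pq}$ be the sum of these products divided by $(nm)^\ell$.

3. Output $\check\theta=\langle Z,1\rangle+\sum_{(p,q)\ne(0,0)}c_pc_q\Lambda^{-2(p+q)}U_{pq}$, clipped to $[-1,1]$.

**Theorem 3.** *Let $J=1$, $1/2\le\alpha_P<\alpha_W<1$ and $\log n\le d\le m^{1/3}$. Let $L$ be the least odd integer above $c\log d$, for a sufficiently small constant $c>0$. Then, uniformly over $\Theta(\alpha_P,\alpha_W)$,*
$$\mathbb E|\check\theta-\theta_1|\lesssim d^{-\gamma}(\log d)^{1-2\alpha_W}.$$
*If $\alpha_P=1/2$, so that $P$ is arbitrary, and also $d\ge(\log n)^{C_1}$, then*
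$$\mathcal R_1\asymp(d\log^2d)^{-(\alpha_W-1/2)}.$$

**Remark 4.** We have not determined the exact power of $\log d$ in the other sparse cases with few groups. We claim no polynomial running time for Algorithm 2, and we do not treat adaptation to unknown exponents.

## Appendix

### A.1 Preliminaries

Suppose that $X$ has independent centered entries, bounded by $b$ and with variances at most $v$. Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) show that its unnormalized operator norm exceeds $C\sqrt{nv}+t$ with probability at most $2n\exp\{-t^2/(Cb^2)\}$. If $b,v\lesssim1/\delta$ and $d\ge\log n$, a large $C_0$ therefore gives
$$\Pr(\|X\|>\lambda/4)\le n^{-10}.\tag{A.1}$$
If $b\lesssim1$, then $\|X\|\lesssim m^{-1/2}$ with probability at least $1-n^{-10}$.

Let $M_{(k)}$ be a best rank-$k$ approximation of $M$. If $M$ has exponent $a>1/2$, then
$$\|M-M_{(k)}\|_2\lesssim k^{1/2-a},\quad \|M-M_{(k)}\|_*\lesssim k^{1-a}\ \ (a\ge1),\quad\|M_{(k)}\|_*\lesssim k^{1-a}\ \ (a\le1).\tag{A.2}$$
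For $k_a=\lceil d^{1/(2a)}\rceil$, we have $\varepsilon(a)^2\asymp k_a\tau^2\asymp\tau k_a^{1-a}\asymp k_a^{1-2a}$.

Given $\Delta$, project its rows and columns onto the orthogonal complements of the singular spaces of $M_{(k)}$. Call the result $\Delta''$, and let $\Delta'=\Delta-\Delta''$. Since $\|M_{(k)}+\Delta''\|_*=\|M_{(k)}\|_*+\|\Delta''\|_*$,
$$\|M+\Delta\|_*\ge\|M\|_*+\|\Delta\|_*-2\|\Delta'\|_*-2\|M-M_{(k)}\|_*.\tag{A.3}$$
Moreover, $\|\Delta'\|_*\le\min(2k\|\Delta\|,\sqrt{2k}\|\Delta\|_2)$.

Write $|M|_J=J^{-1}\sum_g|\mathrm{av}_g(M)|$. Changing the signs of columns preserves singular values, so
$$|X\circ Y|_J\le\min(\|X\|\|Y\|_*,\ \|X\|_2\|Y\|_2).\tag{A.4}$$
If the entries of $M$ are independent and centered, possibly after conditioning, then
$$\mathbb E|M|_J\le\{J\,\mathbb E\|M\|_2^2/(nm)\}^{1/2}.\tag{A.5}$$

### A.2 Proof of Theorem 1

Let $D=P-\tilde P$ in case (a) and $D=W-\hat W$ in case (b). The next lemma uses standard trace norm arguments (Negahban and Wainwright, 2012; Klopp, 2014).

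**Lemma 1.** *The following hold on an event of probability $1-O(n^{-6})$ determined by fold 1.*

*(i) $\|\hat P-P\|_2\lesssim\varepsilon(\alpha_P)$, $\|\hat W-W\|_2\lesssim\varepsilon(\alpha_W)$ and $\|\hat W-W\|\le2\lambda$. If $\alpha_W<1$, then also $\sigma_k(\hat W-W)\lesssim k^{-\alpha_W}$.*

*(ii) $D=D_1+D_2$, where $\tau\|D_1\|_*+\varepsilon(\beta)\|D_2\|_2\lesssim d^{-\gamma}$ and $\|D_2\|_2\lesssim\varepsilon(\beta)$. In case (a), $D_2$ is nonrandom.*

*Proof.* The $\|\cdot\|_2$ bounds in (i) are trivial for exponent $1/2$.

By (A.1), $W$ is feasible in step 2. Hence $\Delta=\hat W-W$ satisfies $\|\Delta\|\le2\lambda$. If $\alpha_W\le1$, the objective is a norm that is $O(1)$ at $W$, and hence at $\Delta$. Thus $\sum_{l\le k}\sigma_l(\Delta)\lesssim k^{1-\alpha_W}$ and $\sigma_k(\Delta)\lesssim\min(\tau,k^{-\alpha_W})$. Summing squares proves the claim for $\hat W$. If $\alpha_W>1$, then $\|\hat W\|_*\le\|W\|_*$, and (A.3) with $k=k_{\alpha_W}$ gives $\tau\|\Delta\|_*\lesssim\varepsilon(\alpha_W)^2$. Now use $\|\Delta\|_2^2\le\|\Delta\|\|\Delta\|_*$.

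For $\tilde P$, the loss $x\mapsto\Phi(x)-S_{ij}x$ is 1-Lipschitz and at least $-1/2$. Comparison with $M=0$ shows that $\|\tilde P\|_*\le n^2$ always. Put $k=k_{\alpha_P}$. Let $M^\circ=P$ if $\alpha_P>1$, and $M^\circ=P_{(k)}$ otherwise. Let $Q(M)$ be the empirical loss at $M$ minus that at $M^\circ$, and set
$$V=\sup_{\|M-M^\circ\|_*\le2n^2}\{\mathbb EQ(M)-Q(M)-\tfrac\lambda2\|M-M^\circ\|_*\}\ge0.$$

We use the contraction inequality of Meir and Zhang (2003). For independent random signs $\xi_i$ and any function $f$, it states that $\mathbb E\sup(f+\sum\xi_ig_i)\le\mathbb E\sup(f+\sum\xi_ih_i)$ whenever $|g_i(x)-g_i(y)|\le|h_i(x)-h_i(y)|$ for all $i,x,y$. Symmetrization, contraction and (A.1) give
$$\mathbb EV\le2n^2\,\mathbb E(2\|\xi\circ R_1\|-\lambda/2)_+\le12n^{-7}.$$
Hence $V\le\tau^2$ with probability $1-O(n^{-6})$.

The excess risk $\mathcal E(M)=\langle W,\Phi(M)-\Phi(P)-P\circ(M-P)\rangle$ satisfies
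$$\|\Phi'(M)-P\|_2^2/(2\kappa)\le\mathcal E(M)\le\|M-P\|_2^2/2.$$
With $\Delta=\tilde P-M^\circ$, optimality gives
$$\mathcal E(\tilde P)\le\mathcal E(M^\circ)+\tfrac\lambda2\|\Delta\|_*+\lambda(\|M^\circ\|_*-\|\tilde P\|_*)+\tau^2.$$
If $1/2<\alpha_P\le1$, the triangle inequality and (A.2) yield
$$\mathcal E(\tilde P)+\tfrac\lambda2\|\Delta\|_*\le\mathcal E(M^\circ)+2\lambda\|M^\circ\|_*+\tau^2\lesssim\varepsilon(\alpha_P)^2.$$
If $\alpha_P>1$, then $\hat P=\tilde P$, and (A.3) yields
$$\|\Delta\|_2^2+\tau\|\Delta\|_*\lesssim\tau\sqrt k\|\Delta\|_2+\varepsilon(\alpha_P)^2.$$
In both cases $\|\hat P-P\|_2^2+\tau\|\Delta\|_*\lesssim\varepsilon(\alpha_P)^2$. This proves (i).

For (ii) with $\alpha\ge1$, take $D_2=0$. The preceding bounds give $\tau\|D\|_*\lesssim\varepsilon(\alpha)^2=d^{-\gamma}$. For $\alpha<1$, put $k=k_\beta\ge k_\alpha$. Take $D_2=P-P_{(k)}$ in case (a), and $D_2=D-D_{(k)}$ in case (b). Then $\|D_1\|_*\lesssim k^{1-\alpha}$ and $\|D_2\|_2\lesssim k^{1/2-\alpha}\lesssim\varepsilon(\beta)$. Finally, $\varepsilon(\beta)\asymp\tau\sqrt k$ and $\tau k^{1-\alpha}\asymp d^{-\gamma}$. ∎

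We always have $|Z|_J\lesssim n^3$, so events of probability $O(n^{-6})$ can be discarded. Put $w^*=G/W$.

*Case (a).* By (A.1), $w^*$ is feasible in step 4(a), and then
$$\langle R_3,(w-w^*)^2\rangle\le4\langle R_3,(w^*-G/\hat W)^2\rangle.$$
Given the partition and fold 1, the right side has expectation $O(\varepsilon(\beta)^2)$. Decompose
$$\begin{aligned}Z-G\circ P-R_3\circ w^*\circ(S-P)={}&(R_3\circ w-G)\circ D_1+R_3\circ(w-w^*)\circ D_2\\&+(R_3\circ w^*-G)\circ D_2+R_3\circ(w-w^*)\circ(S-P).\end{aligned}$$
We bound the four terms in $\mathbb E|\cdot|_J$.

- The first is $O(d^{-\gamma})$ by (A.4) and Lemma 1.
- Cauchy–Schwarz with weights $R_3$ bounds the second by $C\varepsilon(\beta)\|D_2\|_2\lesssim d^{-\gamma}$.
- The third has independent centered entries, because $D_2$ is nonrandom. By (A.5) it is $O(\varepsilon(\beta)\sqrt{J/N})$.
- The fourth has independent centered entries given the partition, $R$ and fold 1. The same bound follows from (A.5).

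*Case (b).* Put $H=W\circ G\circ(P-\hat P)/\hat W^2$. Given the positions and data of fold 1, the matrix $F_3\circ H-R_2\circ Y$ has independent centered entries. By (A.1), $H$ is feasible in step 4(b). Hence $X=F_3\circ(H-h)$ has bounded entries and satisfies
$$\|X\|\le2\lambda,\qquad\|X\|_2\le2\|F_3\circ H\|_2\lesssim\varepsilon(\beta).\tag{A.6}$$

Let $\mathbb E_3$ denote expectation given the partition and folds 1 and 2. We have $G\circ(P-\hat P)=H\circ\hat W^2/W$ and $\hat W^2/W=\hat W-D+D^2/W$. Therefore
$$\mathbb E_3Z-F_3\circ G\circ P=X\circ D-F_3\circ H\circ D^2/W.\tag{A.7}$$
By (A.4), (A.6) and Lemma 1, this is $O(d^{-\gamma}+\varepsilon(\alpha)^2)=O(d^{-\gamma})$ in $|\cdot|_J$.

The matrix $Z-\mathbb E_3Z-R_3\circ w^*\circ(S-P)$ is the conditionally centered version of
$$R_3\circ\{G\circ(S-\hat P)/\hat W-h-G\circ(S-P)/W\}.$$
The expression in braces is entrywise $O(|P-\hat P|+|D|+|h|)$. By (A.5), this term contributes $O(\varepsilon(\beta)\sqrt{J/N})$.

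In both cases, averaging over rotations replaces $F_3$ by $1$, which proves (2.1). The last assertion follows because (A.5) gives $J^{-1}\sum_g\mathbb E|\zeta_g|\lesssim\sqrt{J/N}$. ∎

### A.3 Proof of Theorem 2

If $\alpha_W=1/2$ and $\alpha_P\ge1$, replace $\alpha_W$ by $3/4$. This shrinks the class, leaves $\gamma$ unchanged, and weakens the condition on $J$. We may therefore assume $\alpha_W>1/2$.

Ratings are binary throughout. We use priors on $(\omega,P,W)$, with $\omega$ uniform on $\{\pm1\}^J$. If $P$ or $W$ has an entry outside $[0,1]$, declare all data missing. Suppose that for each $g$:

- with probability at least $0.95$, the model lies in $\Theta$ and $\omega_g(\theta_g-1/2)\le-\rho$;
- the laws of the data given $\omega_g=1$ and given $\omega_g=-1$ are within total variation $1/4$.

Then any estimator has $\Pr\{\omega_g(\hat\theta_g-1/2)\ge0\}\ge3/8$, and so $\mathcal R_J\ge\rho/4$. Also $\mathcal R_J\ge\mathcal R_1$, by averaging over groups.

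Let $\eta$ be a small constant. For a small scale $x$, put $K=\lceil x^{-1/\alpha}\rceil$ if $\alpha\ge1$, and $K=\lceil x^{-1/\beta}\rceil$ otherwise. Set
$$a=\eta\min(x,K^{-\alpha_P}),\qquad b=\eta\min(x,K^{-\alpha_W}).$$
Then, for some $c>0$,
$$Kab\asymp\eta^2x^{2\gamma},\qquad Kb^2\gtrsim\eta^2x^{2-c}.\tag{A.8}$$
For the second bound, use $b\asymp\eta x$ if $\alpha\ge1$. Otherwise use $Kb^2=\eta^2K^{1-2\alpha_W}$, $K\lesssim x^{-2}$ and $\alpha_W<1$.

**Step 1. Two elementary bounds.** Take $W\equiv1$, and $P_{ij}=1/2-\eta\omega_g\sqrt{J/N}$ on group $g$. Both matrices have rank one. Changing one $\omega_g$ costs $O(\eta^2)$ in Kullback–Leibler divergence. Hence $\mathcal R_J\gtrsim\sqrt{J/N}$.

Next take $J=1$, $x=m^{-1/2}$, $a'=\sqrt m\,a$ and $b'=\sqrt m\,b$. On the first $K$ rows, draw independent signs $z_{ij}$ and set
$$W_{ij}=\frac{1+b'z_{ij}}2,\qquad P_{ij}=\frac12+\omega a'\frac{z_{ij}-b'}{1-b'^2}.$$
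Elsewhere set $P=W=1/2$. Averaged over $z$, each $W_{ij}$ equals $1/2$ and each $W_{ij}P_{ij}$ equals $1/4$. The law of the data thus does not depend on $\omega$.

The sign matrix has rank at most $K$ and, with high probability, norm $O(m^{-1/2})$. The remaining parts of $P$ and $W$ have rank one, so the model lies in $\Theta$. The mean of the signs is $O_p((Km)^{-1/2})=o_p(b')$, by (A.8). We obtain $\mathcal R_1\gtrsim Ka'b'/n\asymp m^{-\gamma}$.

**Step 2. Matching moments.**

**Lemma 2.** *For every integer $L\ge1$ there is a random pair $(t,e)\in[0,1]\times\{\pm1\}$ such that*
$$\mathbb Et^q\le L^{-q}\ \ (0<q\le2),\qquad\mathbb E(et^2)=\frac1{64L^2},\qquad\mathbb E(et^{2j})=0\ \ (2\le j\le L+1).$$

*Proof.* For $1\le l<4L$, let $y_l=\pi l/(4L)$ and $t_l=\sin y_l$. Let $f(y)=\{\sin(Ly)/(L\sin y)\}^2$. Give mass $f(y_l)/(64L^2t_l^2)$ to $(t_l,(-1)^{l+1})$.

This mass is at most $(64L^4t_l^4)^{-1}$, and $t_l\ge\min(l,4L-l)/(2L)$. For $0\le q\le2$, the masses weighted by $t_l^q$ therefore sum to at most $\frac12L^{-q}\sum_ll^{q-4}\le L^{-q}$. In particular, the total mass is at most one. Put the remainder at $(0,1)$.

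For $1\le j\le L+1$, the function $f_j(y)=f(y)\sin^{2j-2}y$ is a trigonometric polynomial in $2y$ of degree less than $2L$. Hence $\sum_{l=0}^{4L-1}(-1)^lf_j(y_l)=0$, where $y_0=0$. This gives $64L^2\,\mathbb E(et^{2j})=f_j(0)=\mathbb 1\{j=1\}$. ∎

**Step 3. The prior.** We treat two settings together:

- (I) $J=1$ and $L=\lceil2\log_2d\rceil$;
- (II) $J\ge d^{1/\beta}$ and $L=1$.

Take $x=\tau/L$. Draw $K$ independent pairs $(t_k,e_k)$ from Lemma 2, and put $a_k=Lae_kt_k$ and $b_k=Lbt_k$. Then
$$|a_k|,|b_k|\le\eta\tau,\qquad\mathbb E|a_k|^q\le a^q,\qquad\mathbb E|b_k|^q\le b^q\qquad(0<q\le2).$$
Draw independent signs $u_{ki}$ and $v_{kj}$. At an entry $(i,j)$ in group $g$, write $z_k=u_{ki}v_{kj}$. With $\mathrm i=\sqrt{-1}$, define
$$W=\frac12\prod_k(1+b_kz_k),\qquad P=\frac12+\frac14\,\mathrm{Im}\prod_k\Big(1+\frac{\mathrm i\,\omega_ga_kz_k}{1+b_kz_k}\Big).\tag{A.9}$$
Then
$$WP=\frac W2+\frac18\,\mathrm{Im}\prod_k\{1+(b_k+\mathrm i\,\omega_ga_k)z_k\}.\tag{A.10}$$
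Thus the probability of each observable outcome is affine in $t_kz_k$, while the average of $P$ depends on the products $a_kb_k$.

We have $\mathbb E\sum a_k^2\le\eta^2$ and $\mathbb E\sum b_k^2\le d^{-c}$ for some $c\in(0,1/2]$. Each summand is at most $\eta^2/d$. Chernoff's bound gives $\sum a_k^2\le6\eta^2$ and $\sum b_k^2\le6d^{-c}$, except with probability $2\cdot2^{-\sqrt d}$.

On this event, the product in $P$ has modulus at most $\exp(C\sum a_k^2)\le1.2$. Hoeffding's inequality bounds $|\sum b_kz_k|$ by $1/10$ at all entries, except with probability $2nm\exp(-d^c/1200)$. For large $C_1$, therefore, with probability at least $1-n^{-3}$,
$$0.4\le W_{ij}\le0.6,\qquad0.2\le P_{ij}\le0.8\qquad\text{for all }i,j.\tag{A.11}$$
These bounds, including the bound on the modulus, also hold if one factor is omitted or if different factors use different sign vectors $\omega$.

**Step 4. Spectral decay.** For $A\subset\{1,\dots,K\}$, the matrix $z_A=\prod_{k\in A}z_k$ has rank one. Also $\mathbb E\langle z_A,z_{A'}\rangle=\mathbb 1\{A=A'\}$.

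Let $M=\sum_Ac_Az_A$ with fixed real coefficients. Removing the terms with $|c_A|>y$, and bounding the rest in $\|\cdot\|_2$, gives
$$\mathbb E\#\{l:\sigma_l(M)>y\}\le\sum_A\min(1,c_A^2/y^2).$$
Integrating against $qy^{q-1}dy$ yields
$$\mathbb E\sum_l\sigma_l(M)^q\le\frac2{2-q}\sum_A|c_A|^q\qquad(0<q<2).\tag{A.12}$$

Put $y_k=a_kb_k/(1-b_k^2)$. When $\omega_g=1$, the $k$-th factor in $P$ equals $1-\mathrm iy_k+\mathrm ia_kz_k/(1-b_k^2)$. Since $\sum y_k^2\lesssim K\tau^4\to0$, expansion gives
$$P=\frac12+\omega_g\sum_Ap_Az_A,\qquad p_\emptyset=\frac14\,\mathrm{Im}\prod_k(1-\mathrm iy_k),\qquad|p_A|\le\prod_{k\in A}2|a_k|.$$
For $q=1/\alpha_P$,
$$\mathbb E\sum_{A\ne\emptyset}|p_A|^q\le e^{4Ka^q}-1\le e^{4\eta^q}-1.$$
The same bound holds for the coefficients of $W$, with $q=1/\alpha_W$.

Column signs preserve singular values, and $1/2+\omega_gp_\emptyset$ is a bounded matrix of rank at most one. By (A.11), (A.12) and Markov's inequality, the model lies in $\Theta$ with probability at least $0.98$ for small $\eta$. For $\alpha_P=1/2$ there is no spectral condition on $P$ to check.

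**Step 5. Separation.** The sum $\sum a_kb_k$ has mean $Kab/64$ and variance at most $KL^2a^2b^2=o((Kab)^2)$. Also $\sum|y_k|=O_p(Kab)=o_p(1)$. Hence $p_\emptyset/(Kab)\to-1/256$ in probability.

By orthogonality, $\mathrm{av}_g(\sum_{A\ne\emptyset}p_Az_A)$ has second moment $O(Ka^2/n)$. This is $o((Kab)^2)$, because $nKb^2\to\infty$ by (A.8). The first requirement of the reduction thus holds with $\rho=Kab/512$.

**Step 6. Indistinguishability.** Let $\omega$ and $\omega'$ differ only in group $g$. Replace $\omega$ by $\omega'$ in (A.9) one factor at a time. At the $k$-th replacement, reveal the variables of all other factors. This can only increase total variation. Except with probability $n^{-3}$, the model without factor $k$ satisfies the bounds of Step 3. Call its law $Q_0$.

An entry has three outcomes, with probabilities $\delta WP$, $\delta W(1-P)$ and $1-\delta W$. By (A.9) and (A.10), factor $k$ changes each probability by $t_ku_{ki}v_{kj}$ times a quantity of size $O(\eta\delta\tau)$. That quantity depends on factor $k$ only through the sign $s_j=e_k\omega_{g(j)}$, where $g(j)$ is the group of item $j$.

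The likelihood ratio of entry $(i,j)$ relative to $Q_0$ is therefore $1+t_ku_{ki}v_{kj}\phi_{ij}^{s_j}$, where
$$\mathbb E_{Q_0}\phi_{ij}^\pm=0,\qquad\mathbb E_{Q_0}(\phi_{ij}^\pm)^2\le r:=C\eta^2/m.$$
Multiply over entries and average over factor $k$. Only edge sets $\Gamma$ in which every vertex has even degree survive, so the likelihood ratio is
$$\sum_{\Gamma\text{ even}}\mathbb E_{t_k,e_k}\Big[t_k^{|\Gamma|}\prod_{(i,j)\in\Gamma}\phi_{ij}^{s_j}\Big].\tag{A.13}$$
Terms with different $\Gamma$ are orthogonal under $Q_0$, and each has norm at most $r^{|\Gamma|/2}$.

Every even edge set is an edge-disjoint union of cycles, and there are at most $(nm)^l$ cycles of length $2l$. Choose $\eta$ so that $4nmr^2\le1/2$. Then
$$\sum_{\Gamma\text{ even}}(2r)^{|\Gamma|}\le\exp\Big\{\sum_{l\ge2}(4nmr^2)^l\Big\}\le2.$$

In setting (I), the replacement changes the term $\Gamma$ of (A.13) by
$$\pm\,\mathbb E(et^{|\Gamma|})\Big(\prod_\Gamma\phi^+-\prod_\Gamma\phi^-\Big).$$
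A nonempty even $\Gamma$ has an even number of edges, at least four. By Lemma 2, the change vanishes unless $|\Gamma|\ge2L+4$. The squared $L^2(Q_0)$ distance between the likelihood ratios is thus at most $8\cdot2^{-2L-4}$. Over all $K$ replacements, the total variation is at most $K(2^{-L}+n^{-3})$. This tends to zero, since $K\le\lceil dL^2\rceil$.

In setting (II), only sets $\Gamma$ that meet group $g$ change. Each is the union of a cycle meeting that group and another even set. At most $(nm)^l/J$ cycles of length $2l$ meet the group. The squared distance is therefore at most
$$8J^{-1}\sum_{l\ge2}(nmr^2)^l\lesssim\eta^8/J.$$
Since $K\le2\sqrt J$, the total variation over all replacements is at most $C\eta^4+Kn^{-3}\le1/4$.

Averaging over the other coordinates of $\omega$ proves the second requirement. By (A.8), $\rho\asymp(dL^2)^{-\gamma}$, which completes the proof. ∎

### A.4 Proofs of the corollaries

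For $J=m$, we have $\sqrt{J/N}\asymp d^{-1/2}$. Also $\gamma\ge1/2$ if and only if $\alpha\ge1$. Corollary 1(a) follows from Theorems 1 and 2. If $\alpha_W=1/2$ and $\alpha_P<1$, apply Theorem 2 to the subclass $\Theta(\alpha_P,\alpha_P)$, and take $C_1$ from that application.

In Corollary 1(b), (2.1) gives $\mathbb E|\hat\theta_j-\theta_j-\zeta_j|=o(d^{-1/2})$. Given $j$, the variable $\zeta_j$ has variance $v_j\asymp1/d$. It is a sum of independent centered terms of size $O(1/d)$, so Lyapunov's theorem applies.

In Corollary 2, $W$ is the sum of two matrices with exponent $\alpha$. It therefore has exponent $\alpha$ after enlarging $\kappa$, and Theorem 1 applies with $\alpha_P=1/2$.

For the lower bound, use the first prior of Step 1, and setting (I) with $\alpha_P=\alpha_W=\alpha$. By (A.10), the nonconstant coefficients of $W\circ P$ and $W\circ(1-P)$ are bounded by $\prod_{k\in A}(|a_k|+|b_k|)$. Step 4 then shows that both matrices have exponent $\alpha$ with probability at least $0.98$. ∎

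### A.5 Proof of Theorem 3

Here $\alpha=\alpha_W$ and $\beta=\alpha_P$. Condition on the partition and folds 1 and 2. Work on the event of case (b) in Section A.2, and assume also that $\Xi=(F_3-1)\circ W$ satisfies $\|\Xi\|\lesssim m^{-1/2}$. The complement has probability $O(n^{-6})$.

The conditional means of $X^o$ and $D^o$ are $X$ and $D'=D+\Xi$. The matrices $X,D,D'$ have bounded entries and norms at most $\Lambda$. By (A.5) and (A.7), with the error measured in expectation,
$$\langle Z,1\rangle-\theta_1=\langle X,D\rangle+O\{\varepsilon(\alpha)^2+N^{-1/2}\}.\tag{A.14}$$
Since $\beta<\alpha<1$, this error is polynomially smaller than $d^{-\gamma}$.

**Step 1. The remaining bias.** Put $M^{[p]}=(MM^T/nm)^pM$, using matrix products, and let $\Psi(M)=\sum_pc_p\Lambda^{-2p}M^{[p]}$. Then
$$\langle X,D\rangle+\sum_{(p,q)\ne(0,0)}c_pc_q\Lambda^{-2(p+q)}\langle X^{[p]},D^{[q]}\rangle=\langle\Psi(X),\Psi(D)\rangle.$$
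The map $\Psi$ replaces each singular value $\sigma$ by a number of modulus at most $\min(\sigma,\Lambda/L)$. Split $\Psi(D)$ after the first $k=k_\beta L^2$ singular directions of $D$. Lemma 1 and (A.6) give
$$|\langle\Psi(X),\Psi(D)\rangle|\lesssim\frac\tau Lk^{1-\alpha}+\varepsilon(\beta)k^{1/2-\alpha}\lesssim d^{-\gamma}L^{1-2\alpha}.\tag{A.15}$$

It remains to show, for $\ell=p+q+1\ge2$, that
$$\mathbb E_3|U_{pq}-\langle X^{[p]},D^{[q]}\rangle|\le C^\ell\Lambda^{2\ell}.\tag{A.16}$$

**Step 2. Replacing $D$ by $D'$.** The change in the inner product is a sum of at most $2\ell$ traces, each containing $\Xi$. Bound two other factors in $\|\cdot\|_2$, and the rest in operator norm. The change is $O(\ell m^{-1/2}\Lambda^{2\ell-3})$, which is $O(\ell\Lambda^{2\ell})$ because $d^3\le m$.

**Step 3. Repeated vertices.** Write each observed entry as its mean plus noise, and expand $U_{pq}=\sum_TU_T$. Here $T$ is the set of edges of the $2\ell$-cycle that carry noise. If $T$ is nonempty and proper, let $\nu$ be its number of paths. Otherwise put $\nu=0$.

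Fix distinct labels on the vertices of $T$. The coefficient of the corresponding noise product is an average, over the other labels, of the product of the means and the indicator that all labels are distinct. Order the vertices with the fixed ones first. This indicator equals
$$\prod_{v\text{ free}}\Big(1-\sum_{w<v}\mathbb 1\{v\text{ and }w\text{ have the same label}\}\Big),$$
where users and items are regarded as having different labels.

The expansion has at most $(4\ell^2)^s$ terms with $s$ identifications. These identifications form a forest, so they contribute a factor at most $m^{-s}$. They involve at most $2s$ vertices. Once those labels are fixed, the edges outside $T$ form at most $\nu+2s$ paths with unrestricted interior labels. The only exception is $T=\emptyset$, $s=0$, which gives $\langle X^{[p]},D'^{[q]}\rangle$.

For a path with $e\ge2$ edges and fixed endpoints, bound the end factors by their entries and the others in operator norm. Its averaged product is at most $C\Lambda^{e-2}\le Cd\,\Lambda^e$. The last bound also holds for $e=1$. The terms with $s$ identifications thus total at most
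$$(Cd)^\nu\Lambda^{2\ell-|T|}(C\ell^2d^2/m)^s.$$
The last ratio is at most $1/2$ for large $n$. Hence
$$|U_\emptyset-\langle X^{[p]},D'^{[q]}\rangle|\le\Lambda^{2\ell},$$
and for $T\ne\emptyset$ every coefficient is at most $2(Cd)^\nu\Lambda^{2\ell-|T|}$.

**Step 4. Variance.** A nonempty $T$ has $|T|+\nu$ vertices. Noise products on different sets of matrix entries are orthogonal, and each has second moment at most $(C/\delta)^{|T|}$. At most $(4\ell)^{\nu+1}$ labelings give the same set of entries. Therefore
$$\mathbb E_3U_T^2\le4(4\ell)^{\nu+1}(Cd)^{2\nu}\Lambda^{4\ell-2|T|}\frac{(C/\delta)^{|T|}}{m^{|T|+\nu}}\le C^\ell\Lambda^{4\ell}.$$
Summing standard deviations over the $4^\ell$ sets $T$ proves (A.16).

By (A.16), the total estimation error of the correction is at most $C^L/d$. For small $c$ this is $O(d^{-1/2})$, which is polynomially smaller than $d^{-\gamma}$. Together with (A.14) and (A.15), this proves the upper bound. If $\alpha_P=1/2$, then $2\gamma=2\alpha_W-1$, and Theorem 2 gives the matching lower bound. ∎

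## References

Abadie, A., Agarwal, A., Dwivedi, R., and Shah, A. (2024), "Doubly robust inference in causal latent factor models," arXiv:2402.11652.

Armstrong, T. B., Weidner, M., and Zeleneev, A. (2022), "Robust estimation and inference in panels with interactive fixed effects," arXiv:2210.06639.

Athey, S., Imbens, G. W., and Wager, S. (2018), "Approximate residual balancing: Debiased inference of average treatment effects in high dimensions," *Journal of the Royal Statistical Society, Series B*, 80, 597–623.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023), "The fundamental limits of structure-agnostic functional estimation," arXiv:2305.04116.

Bandeira, A. S. and van Handel, R. (2016), "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Annals of Probability*, 44, 2479–2506.

Bradic, J., Chernozhukov, V., Newey, W. K., and Zhu, Y. (2019), "Minimax semiparametric learning with approximate sparsity," arXiv:1912.12213.

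Cai, T. T. and Low, M. G. (2011), "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 39, 1012–1041.

Chen, X., Niu, X., Xu, G., and Zhu, J. (2026), "Noisy matrix completion under informative missingness," arXiv:2610.04859.

Chernozhukov, V., Hansen, C., Liao, Y., and Zhu, Y. (2023), "Inference for low-rank models," *Annals of Statistics*, 51, 1309–1330.

Jin, J. and Syrgkanis, V. (2024), "Structure-agnostic optimality of doubly robust learning for treatment effect estimation," arXiv:2402.14264.

Klopp, O. (2014), "Noisy low-rank matrix completion with general sampling distribution," *Bernoulli*, 20, 282–303.

Kong, W. and Valiant, G. (2017), "Spectrum estimation from samples," *Annals of Statistics*, 45, 2218–2247.

Lei, J. (2021), "Network representation using graph root distributions," *Annals of Statistics*, 49, 745–768.

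Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113, 221–253.

Lu, J. and Chen, K., "A Zero-imputation approach in recommendation systems with data missing heterogeneously," *Statistica Sinica*.

Meir, R. and Zhang, T. (2003), "Generalization error bounds for Bayesian mixture algorithms," *Journal of Machine Learning Research*, 4, 839–860.

Negahban, S. and Wainwright, M. J. (2012), "Restricted strong convexity and weighted matrix completion: Optimal bounds with noise," *Journal of Machine Learning Research*, 13, 1665–1697.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008), "Higher order influence functions and minimax estimation of nonlinear functionals," in *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), "Semiparametric minimax rates," *Electronic Journal of Statistics*, 3, 1305–1321.

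Schnabel, T., Swaminathan, A., Singh, A., Chandak, N., and Joachims, T. (2016), "Recommendations as treatments: Debiasing learning and evaluation," in *International Conference on Machine Learning*, pp. 1670–1679.

Wang, J., Wong, R. K. W., Mao, X., and Chan, K. C. G. (2021), "Matrix completion with model-free weighting," arXiv:2106.05850.

Wang, X., Zhang, R., Sun, Y., and Qi, J. (2019), "Doubly robust joint learning for recommendation on data missing not at random," in *International Conference on Machine Learning*, pp. 6638–6647.
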